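\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\defeq}{\coloneqq}
\newcommand{\kl}[2]{\operatorname{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
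\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Compatible families have mean-field size:\\ a sharp Weyl law for polyhedral sets\\ in the Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyhedral optimization in the Wasserstein space is built on compatible families of transport maps. Its end-to-end guarantees have so far relied on explicit reductions to one variable, as for product and radial measures. We prove that compatibility alone removes the curse of dimensionality. If $n$ linearly independent compatible maps on $\R^d$ have Gaussian Rayleigh quotient at most $\Upsilon$ on their span, then
\[
n\le d\exp(2\Upsilon+4\sqrt\Upsilon)\,.
\]
The linear dependence on $d$ and the constant $2$ are optimal. Without compatibility, $n$ can be of order $d^{\Upsilon+1}$. The proof rests on a dimension-free matrix log-Sobolev inequality. For \emph{every} uniformly Lipschitz compatible family and any fixed accuracy per coordinate, we deduce that (1) the family is approximated by the span of $O(d)$ of its members, and (2) variational inference and distribution estimation over it need a number of gradient queries, respectively samples, that is independent of $d$. Conversely, on a randomly rotated target, no such family improves on isotropic Gaussians by more than $o(d)$ in KL divergence.
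\end{abstract}

\section{Introduction}

Variational inference (VI) approximates a target $\pi\propto e^{-V}$ on $\R^d$ by minimizing $\kl{\cdot}{\pi}$ over a family of measures chosen by the user. \citet{JCP} proposed a general way of choosing this family. One fixes a reference measure $\rho$ and a dictionary $\cM$ of \emph{compatible} maps, meaning that $T\circ S^{-1}$ is an optimal transport map for all $S,T\in\cM$, and pushes $\rho$ forward by conic combinations of the dictionary. The resulting \emph{polyhedral set} is flat, in the sense that $W_2(S_\sharp\rho,T_\sharp\rho)=\|S-T\|_{L^2(\rho)}$. Euclidean algorithms therefore apply to it.

Flatness alone does not appear to make these algorithms efficient. One also needs a small dictionary to approximate the infinite-dimensional family of interest. For mean-field VI, \citet{JCP} obtain one because a coordinate-wise map consists of $d$ functions of one variable. For radial VI, \citet{GCFP} use that a radial map is a single function of one variable. A general compatible family has no such description. For example, perturbations of the identity with disjoint supports are always compatible, and each may depend on all $d$ variables. This leaves open a basic question about the framework.
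\begin{center}
\emph{How large can a compatible family be?\\ Is there one that is substantially richer than the mean-field family?}
\end{center}
We show that there is not, under a first-order regularity bound and with no structural assumption. This makes every such family tractable, and it also limits what any of them can express.

\subsection*{Main contributions}

\paragraph*{The size of a compatible family.}
A dictionary $T_1,\dots,T_n$ has two Gram matrices in $L^2(\rho)$: the matrix $Q$ of the maps and the matrix $Q^{(1)}$ of their Jacobians. The iteration complexity in \citet{JCP} is governed by the smallest $\Upsilon$ for which $Q^{(1)}\preceq\Upsilon Q$. For Gaussian $\rho$ and integer $\Upsilon$, the gradients of the Hermite polynomials of degree $\Upsilon+1$ satisfy this inequality, and there are $\binom{d+\Upsilon}{\Upsilon+1}$ of them. We prove that a compatible dictionary has at most $d\exp(2\Upsilon+4\sqrt\Upsilon)$ linearly independent elements (Theorem~\ref{thm:weyl}), and that the constant $2$ cannot be lowered (Theorem~\ref{thm:sharp}).

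The main tool is a log-Sobolev inequality for the von Neumann entropy of a Gram matrix (Theorem~\ref{thm:lsi}). For general maps it fails with dimension-free constants. For compatible maps it holds with the leading constant of the scalar inequality of \citet{Gross}.

\paragraph*{Applications to variational inference and estimation.}
Consider any compatible family of $\beta$-Lipschitz maps with bounded means. Its natural scale in $W_2$ is $\beta\sqrt d$, and we measure accuracy $\eps$ relative to this scale. We obtain the following.
\begin{enumerate}
\item The family is approximated by the span of $d\,e^{O(1/\eps^2)}$ of its members (Theorem~\ref{thm:dict}).
\item If the family is convex, a stochastic Frank--Wolfe method solves VI over it with $e^{O(1/\eps^2)}$ queries to $\nabla V$, for every smooth log-concave target (Theorem~\ref{thm:vi}).
\item Its members can be estimated in $W_2$ from $e^{O(1/\eps^2)}$ samples, once $d\ge\eps^{-2}$ (Theorem~\ref{thm:est}).
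\item On a randomly rotated smooth target, its KL advantage over isotropic Gaussians is $O(d/\sqrt{\log d})$, whereas the error of those Gaussians can be of order $d$ (Theorem~\ref{thm:nfl}).
\end{enumerate}
In the first and third items, a factor $e^{c\eps^{-2/3}}$ is necessary (Theorem~\ref{thm:lower}). We do not determine the optimal power of $\eps$ in the exponent.

\paragraph*{Organization.}
Section~\ref{sec:bg} collects the facts we use. Section~\ref{sec:size} contains the structural results. Sections~\ref{sec:vi} and~\ref{sec:est} apply them to VI and to estimation. The longer proofs are in the appendices.

\subsubsection*{Related work}

Compatibility appears in \citet{BLL} in the study of barycenters. Its link with commuting Jacobians is known; see \citet[Section 2.3.2]{PZ}. The closest work to ours is \citet{JCP}, from which we take the polyhedral framework, the matrices $Q$ and $Q^{(1)}$, and the question of statistical guarantees. Guarantees for specific variational families are given by \citet{GCFP,DWZZ,Sheng,Nylof}, and \citet{Kim} prove nearly dimension-free rates for mean-field location--scale families. Statistical and approximation questions for combinations of transport maps are studied by \citet{Gunsilius,Werenski}. We know of no earlier bound on the size of a general compatible family.

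Our proof follows the martingale proof of the log-Sobolev inequality due to \citet{CHL}. Matrix entropies were developed by \citet{CT}. \citet{CH} prove a matrix log-Sobolev inequality with a defect that grows logarithmically in the size of the matrices, and a defect of that size would make our counting argument vacuous. For relations between contractions, log-Sobolev inequalities and eigenvalue counts in the scalar setting, see \citet{Milman}. Our selection of a dictionary uses the determinant-doubling argument from linear bandits \citep{APS} and produces a regularized volumetric spanner \citep{HK}.

\section{Background on optimal transport}\label{sec:bg}

We write $\gamma$ for the standard Gaussian measure and $|\cdot|$ for the Euclidean norm. For maps, $\|T\|^2\defeq\int|T|^2\dd\rho$ and $\|DT\|^2\defeq\int\|DT\|_{\rm F}^2\dd\rho$. All maps are locally Lipschitz, with both quantities finite. The letters $c,C$ denote positive universal constants. Throughout, the reference measure satisfies the following assumption.
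\begin{enumerate}[label=$(\mathsf G)$]
\item\label{G} The measure $\rho$ has a density, and $\rho=\Phi_\sharp\gamma$ for a $1$-Lipschitz map $\Phi:\R^d\to\R^d$.
\end{enumerate}
The contraction theorem of \citet{Caf} states that the optimal map from an $L$-log-smooth measure to an $\ell$-strongly log-concave one is $\sqrt{L/\ell}$-Lipschitz. Hence every strongly log-concave measure satisfies \ref{G} after a dilation.

We use the following standard facts \citep{Villani,BGL}.
\begin{itemize}
\item A coupling with finite second moments is optimal for $W_2$ if and only if its support is cyclically monotone.
\item The entropy $\cH(\mu)\defeq\int\log\mu\dd\mu$, set to $+\infty$ if $\mu$ has no density, is convex along Wasserstein geodesics.
\item Under \ref{G}, the Poincar\'e inequality $\Var_\rho u\le\int|\nabla u|^2\dd\rho$ holds.
\item Let $\mu$ be a $\beta$-Lipschitz image of $\gamma$. Then $1$-Lipschitz functions are sub-Gaussian under $\mu$ with variance proxy $\beta^2$, and Talagrand's inequality $W_2^2(\nu,\mu)\le2\beta^2\kl{\nu}{\mu}$ holds for all $\nu$.
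\end{itemize}

\section{The size of polyhedral sets in the Wasserstein space}\label{sec:size}

\subsection{Compatible families and their Jacobians}

We state compatibility in a form that does not require the maps to be invertible.

\begin{definition}
A family $\cM$ of maps $\R^d\to\R^d$ is \emph{compatible} if, for all $S,T\in\cM\cup\{\id\}$ and all cycles $x_1,\dots,x_k,x_{k+1}=x_1$,
\begin{equation}\label{eq:cyc}
\sum_{j=1}^k\langle T(x_j),\,S(x_{j+1})-S(x_j)\rangle\le0\,.
\end{equation}
\end{definition}

For bijective $S$, \eqref{eq:cyc} says that $T\circ S^{-1}$ is the gradient of a convex function, which is the usual definition. In general it says that $\{(S(x),T(x))\}$ is cyclically monotone, so that $W_2(S_\sharp\rho,T_\sharp\rho)=\|S-T\|$. Since \eqref{eq:cyc} is bilinear, conic combinations of compatible maps are compatible.

Conversely, flat convex sets come from compatible families. Our results are therefore statements about the geometry of the Wasserstein space itself.

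\begin{lemma}[Flat sets are compatible]\label{lem:flat}
Let $\cP$ be a geodesically convex set of measures that embeds isometrically in a Hilbert space. Suppose that $\rho\in\cP$ has full support and that the optimal maps from $\rho$ to the members of $\cP$ are Lipschitz. Then these maps form a compatible family.
\end{lemma}

For instance, if all members of $\cP$ are $\ell$-strongly log-concave and $L$-log-smooth, then these maps are $\sqrt{L/\ell}$-Lipschitz.

Our upper bounds on size use compatibility only through the case $m=1$ of the following condition on maps $F_1,\dots,F_n$.
\begin{enumerate}[label=$(\mathsf R_m)$]
\item\label{R} For $\rho$-a.e.\ $x$, there are an orthonormal basis $e_1,\dots,e_d$ of $\R^d$ and subspaces $W_1,\dots,W_d$ of dimension at most $m$ such that $DF_a(x)^\top e_i\in W_i$ for all $a$ and $i$.
\end{enumerate}
The basis and the subspaces may depend on $x$ in an arbitrary way.

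\begin{lemma}[Commuting Jacobians]\label{lem:commute}
The Jacobians of compatible maps are symmetric and commute wherever they exist. In particular, any finite subset of the span of a compatible family satisfies \ref{R} with $m=1$.
\end{lemma}

\subsection{A matrix log-Sobolev inequality}

Given maps $F_1,\dots,F_n$, define the $n\times n$ matrices
\[
\Sigma(x)\defeq\bigl(\langle F_a(x),F_b(x)\rangle\bigr)_{a,b}\,,\qquad
Q\defeq\int\Sigma\dd\rho\,,\qquad
Q^{(1)}\defeq\bigl(\langle DF_a,DF_b\rangle_{L^2(\rho)}\bigr)_{a,b}\,.
\]

\begin{theorem}[Matrix log-Sobolev inequality]\label{thm:lsi}
If $F_1,\dots,F_n$ satisfy \ref{R}, then
\begin{equation}\label{eq:lsi}
\int\tr(\Sigma\log\Sigma)\dd\rho-\tr(Q\log Q)\le2\tr Q^{(1)}+4\sqrt{m\,\tr Q\,\tr Q^{(1)}}\,.
\end{equation}
\end{theorem}

Neither $n$ nor $d$ appears in the constants. For $n=1$, Gross's inequality gives \eqref{eq:lsi} without the last term. For $n\ge2$ some additional term is needed. Indeed, with $\rho=\gamma$ on $\R$ and the maps $(1,\delta x)$, the left side is at least $\delta^2\log(1/\delta^2)$, while $\tr Q^{(1)}=\delta^2$.

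The proof reveals a Gaussian vector gradually and follows the entropy of the conditional expectation of $\Sigma$. For matrices, the Hessian of the entropy is large on perturbations that couple eigenvalues of very different sizes, and the Dirichlet energy does not control these terms in general. Condition \ref{R} lets us differentiate each output coordinate in only $m$ directions. Gaussian integration by parts then costs $m$ instead of $d$, which is enough to control them (Lemma~\ref{lem:key}).

\subsection{A Weyl law}

The matrix $\Sigma(x)$ has rank at most $d$, whereas its average $Q$ may have rank $n$. Theorem~\ref{thm:lsi} limits this discrepancy, which gives our main result.

\begin{theorem}[Weyl law for compatible families]\label{thm:weyl}
Let $T_1,\dots,T_n$ lie in the span of a compatible family and be linearly independent in $L^2(\rho)$. If $Q^{(1)}\preceq\Upsilon Q$, or more generally if $\tr(Q^{-1}Q^{(1)})\le\Upsilon n$, then
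\[
n\le d\exp(2\Upsilon+4\sqrt\Upsilon)\,.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:lsi} with $m=1$ to an orthonormal basis of $\spn\{T_1,\dots,T_n\}$. For this basis, $Q=I_n$ and $\tr Q^{(1)}\le\Upsilon n$. Let $s\defeq\tr\Sigma$, so that $\int s\dd\rho=n$. Since $\Sigma(x)$ has at most $d$ non-zero eigenvalues, two applications of Jensen's inequality give
\[
n\log\frac nd\le\int s\log\frac sd\dd\rho\le\int\tr(\Sigma\log\Sigma)\dd\rho\le n\,(2\Upsilon+4\sqrt\Upsilon)\,.\qedhere
\]
\end{proof}

Diagonal linear maps show that the factor $d$ is needed. The exponential rate is also exact.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\rho=\gamma$ and $\theta<2$. There are arbitrarily large $\Upsilon$ with the following property. For infinitely many $d$, there is a compatible family of at least $d\,e^{\theta\Upsilon}$ linearly independent smooth bi-Lipschitz maps on $\R^d$ with $Q^{(1)}\preceq\Upsilon Q$.
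\end{theorem}

These examples use perturbations with disjoint supports. Among polynomial dictionaries, the coordinate-wise maps are exactly extremal.

\begin{proposition}\label{prop:poly}
The span of a compatible family of polynomial maps of degree at most $k$ has dimension at most $(k+1)\,d$.
\end{proposition}

\subsection{Approximating a compatible family by a finite dictionary}

We now turn to infinite families, under one of two normalizations.
\begin{enumerate}[label=$(\mathsf S)$]
\item\label{S} Every $T\in\cM$ satisfies $\|DT\|\le\beta\sqrt d$ and $|\int T\dd\rho|\le\beta\sqrt d$.
\end{enumerate}
\begin{enumerate}[label=$(\mathsf L)$]
\item\label{L} Every $T\in\cM$ is $\beta$-Lipschitz and satisfies $|\int T\dd\rho|\le\beta\sqrt d$.
\end{enumerate}
Clearly \ref{L} implies \ref{S}. By the Poincar\'e inequality, both imply $\|T\|^2\le2\beta^2d$.

\begin{theorem}[Dictionaries of linear size]\label{thm:dict}
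Let $\cM$ be a compatible family satisfying \ref{S}, and let $\eps\in(0,1]$.
\begin{enumerate}
\item There are $T_1,\dots,T_n\in\cM$, with $n\le d\,e^{C/\eps^2}$, such that every $T\in\cM$ can be written as
\begin{equation}\label{eq:spanner}
T=\sum_{a=1}^n\lambda_aT_a+R\,,\qquad|\lambda|\le1\,,\qquad\|R\|\le\eps\beta\sqrt d\,.
\end{equation}
\item The family $\cM$ contains an $\eps\beta\sqrt d$-net in $L^2(\rho)$ of cardinality at most $\exp(d\,e^{C/\eps^2})$.
\end{enumerate}
\end{theorem}

The coefficients in \eqref{eq:spanner} are signed, so the sum need not be an optimal map. Our algorithm uses the dictionary only to estimate gradients, and its iterates stay in $\cM$.

Without compatibility, both conclusions fail already for the linear maps $x\mapsto Ax$ with $\frac12I\preceq A\preceq I$, for which the correct order is $d^2$. With compatibility, the growth in $1/\eps$ cannot be made polynomial.

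\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\rho=\gamma$, let $1\le q\le d$ be an integer, and set $\eps=c\,q^{-3/2}$. There is a compatible family $\cM$ satisfying \ref{L} with $\beta=3/2$, and with $DT\succeq\frac12I$ for all $T\in\cM$, such that the following hold.
\begin{enumerate}
\item Any subspace of $L^2(\rho)$ that lies within $\eps\sqrt d$ of every $T\in\cM$ has dimension at least $d\,2^q/(4q)$.
\item Any estimator $\hat\mu$ based on at most $2^{q-1}$ i.i.d.\ samples satisfies $\E W_2(\hat\mu,\mu)\ge\eps\sqrt d$ for some $\mu\in\cM_\sharp\rho$.
\end{enumerate}
\end{theorem}

\section{Application to variational inference}\label{sec:vi}

Let $\pi=e^{-V}/Z$, and abbreviate $\cH(T)\defeq\cH(T_\sharp\rho)$. Then
\[
\kl{T_\sharp\rho}{\pi}=\cV(T)+\cH(T)+\log Z\,,\qquad\cV(T)\defeq\int V\circ T\dd\rho\,.
\]
We place the origin at a mode of $\pi$ and assume the following.
\begin{enumerate}[label=$(\mathsf V)$]
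\item\label{V} The gradient $\nabla V$ is $L$-Lipschitz, and $\nabla V(0)=0$.
\end{enumerate}

\subsection{Computational guarantees for every compatible family}

The gradient of $\cV$ in $L^2(\rho)$ is the map $\nabla V\circ T$, and one query reveals it at a single point. Algorithm~\ref{alg} estimates its inner products with the dictionary and reconstructs it by ridge regression. It then takes a composite Frank--Wolfe step, whose analysis follows \citet{Jaggi}.

\begin{algorithm}[t]
\caption{Stochastic Frank--Wolfe over a convex compatible family}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} accuracy $\eps$; a dictionary $T_1,\dots,T_n$ satisfying \eqref{eq:spanner}, with Gram matrix $Q$; a map $T^{(0)}\in\cM$ with finite entropy.
\State Set $r=\eps\beta\sqrt d$ and $B=1+\lfloor n/(\eps^2d)\rfloor$.
\For{$t=0,1,\dots,\lceil1/\eps\rceil-1$}
\State Draw $X_1,\dots,X_B\sim\rho$ independently.
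\State $\hat g_a\gets B^{-1}\sum_{j=1}^B\langle\nabla V(T^{(t)}(X_j)),T_a(X_j)\rangle$ for $a\in[n]$
\State $\hat G\gets\sum_{a=1}^n[(Q+r^2I)^{-1}\hat g]_a\,T_a$
\State $S^{(t)}\gets$ a minimizer of $\langle\hat G,\cdot\rangle_{L^2(\rho)}+\cH$ over $\cM$, up to error $\eps L\beta^2d$
\State $T^{(t+1)}\gets\frac t{t+2}\,T^{(t)}+\frac2{t+2}\,S^{(t)}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Dimension-free query complexity]\label{thm:vi}
Let $\cM$ be a convex compatible family that satisfies \ref{L} and contains a map with finite entropy. Let $V$ be convex and satisfy \ref{V}, and let $\eps\in(0,1]$. With the dictionary of Theorem~\ref{thm:dict}, Algorithm~\ref{alg} makes at most $e^{C/\eps^2}$ queries to $\nabla V$, and its last iterate $\hat T\in\cM$ satisfies
\[
\E\kl{\hat T_\sharp\rho}{\pi}\le\inf_{T\in\cM}\kl{T_\sharp\rho}{\pi}+43\,\eps L\beta^2d\,.
\]
\end{theorem}

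If $\pi$ is $\ell$-strongly log-concave and $\rho=\gamma$, the natural choice is $\beta=\ell^{-1/2}$. The error is then $O(\eps\kappa)$ per coordinate, where $\kappa=L/\ell$.

\begin{remark}
No pointwise bound on the dictionary, such as assumption $(\Xi)$ of \citet{JCP}, is required. The theorem counts queries to the target. The selection of the dictionary and the convex subproblem for $S^{(t)}$ do not involve $V$, and their running time depends on how $\cM$ is presented. For the mean-field family itself, the bounds of \citet{JCP} have a better, polynomial dependence on $1/\eps$.
\end{remark}

\subsection{Limits on expressive power}

One might hope to reduce the bias of mean-field VI by designing a better compatible family. To leading order, this is impossible without information about the orientation of the target. For $O\in SO(d)$, let $\pi_O$ be the measure with density proportional to $e^{-V(Ox)}$.

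\begin{theorem}[Randomly rotated targets]\label{thm:nfl}
Let $d\ge3$, and let $V$ satisfy \ref{V}. Let $\cM$ be a union of at most $\exp(d^2/\log d)$ compatible families, each satisfying \ref{L}. If $O$ is Haar distributed, then
\[
\E\inf_{T\in\cM}\kl{T_\sharp\rho}{\pi_O}\ge\inf_{v\in\R^d,\ s>0}\kl{\cN(v,s^2I)}{\pi}-\frac{CL\beta^2d}{\sqrt{\log d}}\,.
\]
\end{theorem}

Convexity of $V$ is not assumed. As an example, let $\pi$ be a centered Gaussian whose precision matrix has half of its eigenvalues equal to $1$ and half equal to $2$. The infimum on the right is then $\frac d4\log\frac98$. An error of order $d$ thus persists at condition number $2$, even if one may choose among super-exponentially many compatible families after seeing the target.

\section{Application to statistical estimation}\label{sec:est}

Estimating a general measure in $W_2$ requires a sample size exponential in $d$, and even Gaussians need a sample size that grows with $d$ at fixed accuracy per coordinate. Over a compatible family, the sample size depends neither on $d$ nor on the number of generators.

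\begin{theorem}[Dimension-free sample complexity]\label{thm:est}
Let $\cM$ be a compatible family satisfying \ref{L}, and let $\eps\in(0,1]$. There is an estimator $\hat\mu\in\cM_\sharp\rho$ with the following property. Given $N\ge e^{C/\eps^2}$ i.i.d.\ samples from any $\beta$-Lipschitz image $\mu$ of $\gamma$,
\[
\E W_2(\hat\mu,\mu)\le5\inf_{T\in\cM}W_2(T_\sharp\rho,\mu)+6\,\eps\beta\sqrt d+3\beta\,.
\]
\end{theorem}

The hypothesis on $\mu$ holds for every member of $\cM_\sharp\rho$, in which case the first term vanishes. It also holds for every $\beta^{-2}$-strongly log-concave measure, so the theorem allows for misspecification.

\section{Conclusion}

At any fixed level of regularity, a compatible family on $\R^d$ has $O(d)$ degrees of freedom, just as the mean-field family does. The favorable dimension dependence of polyhedral optimization is therefore a consequence of flatness, and so is its bias on generically oriented targets.

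Two questions remain open. For Lipschitz families, the optimal power of $1/\eps$ in the exponent of Theorem~\ref{thm:dict} lies between $2/3$ and $2$. It would also be interesting to replace \ref{S} by a moment condition, which would cover discontinuous maps and discrete measures.

\appendix

\section{Proofs for Section~\ref{sec:size}}

\subsection{Compatibility}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Let $\mu_0,\mu_1\in\cP$, with optimal maps $T_0,T_1$ from $\rho$. Let $(X_0,X_1)$ be an optimal coupling of $\mu_0$ and $\mu_1$ such that the law $\mu_{1/2}$ of $X_{1/2}\defeq(X_0+X_1)/2$ lies in $\cP$. By gluing, we may take $Y\sim\rho$ optimally coupled with $X_{1/2}$. Then
\[
W_2^2(\rho,\mu_{1/2})=\tfrac12\E|Y-X_0|^2+\tfrac12\E|Y-X_1|^2-\tfrac14W_2^2(\mu_0,\mu_1)\,.
\]
The parallelogram law in the Hilbert space gives the same identity with $W_2^2(\rho,\mu_i)$ in place of $\E|Y-X_i|^2$. Hence both couplings $(Y,X_i)$ are optimal, and $X_i=T_i(Y)$. It follows that $(T_0,T_1)_\sharp\rho$ is optimal, so its support is cyclically monotone. By continuity and full support, this support contains $(T_0(x),T_1(x))$ for every $x$.
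\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:commute}]
Suppose that $A=DT(x)$ and $B=DS(x)$ exist. Subtracting the constant $T(x)$ from $T$ does not change the sum in \eqref{eq:cyc}. Take $x_j=x+\eta z_j$, divide by $\eta^2$, and let $\eta\to0$. This gives $\sum_j\langle Az_j,B(z_{j+1}-z_j)\rangle\le0$ for every cycle. Refining cycles, we get $\oint\langle B^\top Az,\mathrm dz\rangle\le0$ along every smooth loop and along its reverse. These integrals therefore vanish, so $B^\top A$ is symmetric.

The choice $S=\id$ shows that all the Jacobians are symmetric, and then $AB=BA$. For finitely many maps and a.e.\ $x$, take a common eigenbasis $(e_i)$ and set $W_i=\R e_i$.
\end{proof}

\subsection{The matrix log-Sobolev inequality}

For a unit vector $v$, let $\partial_v^*h\defeq\langle v,x\rangle\,h-\partial_vh$ be the adjoint of $\partial_v$ in $L^2(\gamma)$. Expanding in Hermite polynomials gives the standard identity
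\begin{equation}\label{eq:creation}
\|\partial_v^*h\|_{L^2(\gamma)}^2=\|h\|_{L^2(\gamma)}^2+\|\partial_vh\|_{L^2(\gamma)}^2\,.
\end{equation}
It holds for vector-valued $h$ by summing over components. The next lemma is the only step that uses \ref{R}.

\begin{lemma}\label{lem:key}
Let $\rho=\gamma$, let $F_1,\dots,F_n$ satisfy \ref{R}, and suppose that $Q\succ0$. Set $X_j\defeq\int x_j\,\Sigma(x)\dd\gamma(x)$. Then
\[
\sum_{j=1}^d\tr(Q^{-1/2}X_jQ^{-1/2}X_j)\le4\sqrt{\tr Q^{(1)}\,(m\tr Q+\tr Q^{(1)})}\,.
\]
\end{lemma}

\begin{proof}
The hypothesis and both sides are invariant under orthogonal recombinations of the maps. We may therefore assume that $F_a=\sigma_af_a$, where $\sigma_a>0$ and the $f_a$ are orthonormal in $L^2(\gamma)$. Define
\[
Y_{ab}\defeq\int Df_b^\top f_a\dd\gamma\in\R^d\,,\qquad\text{so that}\qquad\langle v,Y_{ab}\rangle=\langle\partial_v^*f_a,f_b\rangle_{L^2(\gamma)}\,.
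\]
Gaussian integration by parts gives $(X_j)_{ab}=\sigma_a\sigma_b\,(Y_{ab}+Y_{ba})_j$. The left side of the claim thus equals
\[
\sum_{a,b}\sigma_a\sigma_b\,|Y_{ab}+Y_{ba}|^2\le4\sum_{a,b}\sigma_a\sigma_b\,|Y_{ab}|^2=4\int u\dd\gamma\,,
\]
where
\[
u(x)\defeq\sum_{a,b}\langle F_a(x),\,DF_b(x)\,Y_{ab}\rangle\,.
\]

We bound $u$ pointwise, so no measurability of the data in \ref{R} is needed. Fix $x$ at which \ref{R} holds, and let $(v_{il})_l$ be an orthonormal basis of $W_i$. Define the maps
\[
h_i\defeq\sum_a\langle F_a(x),e_i\rangle\,f_a\in L^2(\gamma)\,.
\]
Since $x$ is fixed, the coefficients in this sum and the vectors $v_{il}$ are constants. Expand $F_a(x)$ in the basis $(e_i)$, and expand $DF_b(x)^\top e_i$ in the basis $(v_{il})_l$. This yields
\[
u(x)=\sum_{i,l,b}\langle e_i,DF_b(x)\,v_{il}\rangle\,\langle\partial_{v_{il}}^*h_i,f_b\rangle_{L^2(\gamma)}\,.
\]
We apply the Cauchy--Schwarz inequality, then Bessel's inequality in the index $b$, and then \eqref{eq:creation}:
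\begin{align*}
u(x)^2&\le\Bigl(\sum_b\|DF_b(x)\|_{\rm F}^2\Bigr)\sum_{i,l}\|\partial_{v_{il}}^*h_i\|^2\\
&\le\Bigl(\sum_b\|DF_b(x)\|_{\rm F}^2\Bigr)\sum_i\bigl(m\,\|h_i\|^2+\|Dh_i\|^2\bigr)\,.
\end{align*}
Because $(e_i)$ is an orthonormal basis, the last sum equals
\[
m\tr\Sigma(x)+\sum_{a,a'}\Sigma_{aa'}(x)\,\langle Df_a,Df_{a'}\rangle_{L^2(\gamma)}\,.
\]
Its integral in $x$ is $m\tr Q+\sum_a\sigma_a^2\|Df_a\|^2=m\tr Q+\tr Q^{(1)}$. The first factor integrates to $\tr Q^{(1)}$. The Cauchy--Schwarz inequality in $x$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lsi}]
\textbf{Reductions.} Replace $F_a$ by $F_a\circ\Phi$. Since $\rho$ has a density, the chain rule holds $\gamma$-a.e. The new maps satisfy \ref{R} with the subspaces $D\Phi^\top W_i$. The left side of \eqref{eq:lsi} and the matrix $Q$ are unchanged, and $\tr Q^{(1)}$ does not increase. So we may assume $\rho=\gamma$. After an orthogonal recombination and the removal of zero maps, we may also assume $Q\succ0$.

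\textbf{The Hessian of the entropy.} Let $\Theta(A)\defeq\tr(A\log A)$. Suppose that $A\succ0$ is diagonal with entries $\lambda_a$ and that $X$ is symmetric. The Daleckii--Krein formula \citep[Chapter V]{Bhatia} gives
\begin{equation}\label{eq:hess}
D^2\Theta(A)[X,X]=\sum_{a,b}\frac{\log\lambda_a-\log\lambda_b}{\lambda_a-\lambda_b}\,X_{ab}^2\le\tr(A^{-1/2}XA^{-1/2}X)\,.
\end{equation}
The quotient is read as $1/\lambda_a$ when $\lambda_a=\lambda_b$. The inequality holds because the logarithmic mean is at least the geometric mean. By orthogonal invariance, the bound holds for every $A\succ0$.

\textbf{The martingale.} Let $(B_s)$ be a standard Brownian motion in $\R^d$. For $s\in(0,1)$, let
\[
\Sigma_s(z)\defeq\int\Sigma(z+\sqrt{1-s}\,y)\dd\gamma(y)\,.
\]
This matrix is finite and smooth in $(s,z)$, since $\Sigma\in L^1(\gamma)$. It is positive definite, since the maps are linearly independent. The process $M_s\defeq\E[\Sigma(B_1)\mid B_s]$ is a continuous martingale on $[0,1]$ from $Q$ to $\Sigma(B_1)$. For $s\in(0,1)$, we have $M_s=\Sigma_s(B_s)$ and $\mathrm dM_s=\sum_j\partial_j\Sigma_s(B_s)\dd B_s^j$.

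Fix $s$, and write $t\defeq1-s$ and $K_s\defeq\E[\sum_a\|DF_a(B_1)\|_{\rm F}^2\mid B_s]$. We apply Lemma~\ref{lem:key} to the maps $y\mapsto F_a(B_s+\sqrt t\,y)$, which satisfy \ref{R}. Their Gram matrix is $M_s$, their matrices $X_j$ are $\sqrt t\,\partial_j\Sigma_s(B_s)$, and their Jacobian Gram matrix has trace $tK_s$. Together with \eqref{eq:hess}, this gives
\begin{align*}
\frac12\sum_jD^2\Theta(M_s)[\partial_j\Sigma_s(B_s),\partial_j\Sigma_s(B_s)]
&\le\frac2t\sqrt{tK_s\,(m\tr M_s+tK_s)}\\
&\le2K_s+\frac2{\sqrt t}\sqrt{m\,K_s\tr M_s}\,.
\end{align*}
Note that $\E K_s=\tr Q^{(1)}$ and $\E\tr M_s=\tr Q$.

Let $\tau_k$ be the minimum of $1-1/k$ and the exit time of $M$ from $\{k^{-1}I\prec A\prec kI\}$. Since $M$ is continuous and positive definite on $[0,1)$, we have $\tau_k\to1$ almost surely. It\^o's formula and the Cauchy--Schwarz inequality yield
\[
\E\Theta(M_{\tau_k})-\Theta(Q)\le\int_0^1\Bigl(2\tr Q^{(1)}+\frac2{\sqrt t}\sqrt{m\,\tr Q\,\tr Q^{(1)}}\Bigr)\dd t\,.
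\]
The integral equals the right side of \eqref{eq:lsi}. The function $\Theta$ is continuous and bounded below on positive semidefinite matrices, so Fatou's lemma concludes the proof.
\end{proof}

\subsection{Polynomial families and finite dictionaries}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
Let $\cA$ be the span. Choose $T_0\in\cA$ and $x_0$ so that $DT_0(x_0)$ has as many distinct eigenvalues as possible. For $x$ near $x_0$, the number of distinct eigenvalues of $DT_0(x)$ is then constant, so its eigenprojections are continuous in $x$. For such $x$ and any $T\in\cA$, the matrix $DT(x)$ commutes with $DT_0(x)$. It is scalar on each eigenspace of $DT_0(x)$, since otherwise $D(T_0+\eta T)(x)$ would have more distinct eigenvalues for small $\eta\ne0$.

Use coordinates in which $DT_0(x_0)$ is diagonal. Suppose that $T\in\cA$ and $T(x_0+y)=P(y)+O(|y|^{j+1})$, with $P$ homogeneous of degree $j\ge1$. Then $DP(y)=\lim_{\eta\to0}\eta^{1-j}DT(x_0+\eta y)$ is diagonal for every $y$. Hence $P(y)=(c_1y_1^j,\dots,c_dy_d^j)$.

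Now filter $\cA$ by the order of vanishing at $x_0$. Each successive quotient has dimension at most $d$, including the quotient for $j=0$. Only the zero map vanishes to order $k+1$.
\end{proof}

\begin{lemma}\label{lem:width}
Let $\cM$ be compatible and let $\Lambda>0$. There is a subspace $E\subseteq L^2(\rho)$ with $\dim E\le d\exp(2\Lambda+4\sqrt\Lambda)$ such that $\dist(T,E)^2\le\|DT\|^2/\Lambda$ for all $T\in\cM$.
\end{lemma}

\begin{proof}
Let $\cA$ be the closure of $\{(T,DT):T\in\spn\cM\}$ in the product of the two $L^2(\rho)$ spaces, and write its elements as $\xi=(\xi_0,\xi_1)$. The quadratic form $\|\xi_0\|^2$ defines a self-adjoint operator on $\cA$ with spectrum in $[0,1]$. Let $\bar E$ be its spectral subspace for the interval $(\frac1{1+\Lambda},1]$. The form $\Lambda\|\xi_0\|^2-\|\xi_1\|^2$ is positive definite on $\bar E$ and non-positive on $\bar E^\perp$.

Any finite linearly independent subset of $\bar E$ can be perturbed to pairs $(T_a,DT_a)$ with $T_a\in\spn\cM$, in such a way that $\Lambda Q-Q^{(1)}\succ0$. Theorem~\ref{thm:weyl} therefore bounds $\dim\bar E$.

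Let $E\defeq\{\xi_0:\xi\in\bar E\}$. Given $T\in\cM$, let $\xi$ be the projection of $(T,DT)$ onto $\bar E^\perp$. The spectral splitting is orthogonal for the form $\|\xi_1\|^2$ as well. Hence $\dist(T,E)^2\le\|\xi_0\|^2\le\|\xi_1\|^2/\Lambda\le\|DT\|^2/\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dict}]
Let $r\defeq\eps\beta\sqrt d$, and take $E$ from Lemma~\ref{lem:width} with $\Lambda=16/\eps^2$. Then $\dist(T,E)\le r/4$ for all $T\in\cM$, and $p\defeq\dim E\le d\,e^{48/\eps^2}$. We may assume $p\ge1$.

An $r$-separated subset of $\cM$ projects to an $r/2$-separated subset of the ball of radius $\sqrt2\beta\sqrt d$ in $E$. It therefore has at most $(1+6/\eps)^p$ elements. A maximal such subset proves the second claim.

For the first claim, let $A_k\defeq r^2I+\sum_{a\le k}T_a\otimes T_a$, an operator on $L^2(\rho)$. Starting from $k=0$, choose $T_{k+1}\in\cM$ with $\langle T_{k+1},A_k^{-1}T_{k+1}\rangle>1$, for as long as such a map exists. Each step at least doubles $\det(A_k/r^2)$. On the other hand, Fischer's determinant inequality for the splitting $E\oplus E^\perp$ and the AM--GM inequality give
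\[
k\log2\le\log\det(A_k/r^2)\le p\log\Bigl(1+\frac{2k}{p\eps^2}\Bigr)+\frac k{16}\le\frac{\sqrt{2kp}}\eps+\frac k{16}\,.
\]
So the procedure stops at some $n\le6p/\eps^2$.

For $T\in\cM$, let $H\defeq A_n^{-1}T$, $\lambda_a\defeq\langle T_a,H\rangle$ and $R\defeq r^2H$. Then $T=\sum_a\lambda_aT_a+R$, and
\[
|\lambda|^2+\|R\|^2/r^2=\langle T,A_n^{-1}T\rangle\le1\,.\qedhere
\]
\end{proof}

\subsection{Lower bounds}

Both lower bounds use the same construction, with $\rho=\gamma$. Let $(\varphi_s)$ be finitely many smooth functions on $\R^p$ with disjoint supports and bounded Hessians. Split $\R^d$ into $\lfloor d/p\rfloor$ blocks of size $p$ and a remainder. Let $U_1,\dots,U_n$ be the maps that act as some $\nabla\varphi_s$ on one block and vanish in all other coordinates.

For $a\ne b$, we have $\langle U_a,U_b\rangle=0$ and $DU_a\,DU_b=0$ pointwise. Fix $\eta>0$ with $\eta\sup_{s,x}\|\nabla^2\varphi_s(x)\|_{\rm op}\le\frac12$, and set
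\[
T_\omega\defeq\id+\eta\sum_{a=1}^n\omega_aU_a\,,\qquad\omega\in[-1,1]^n\,.
\]
These maps are diffeomorphisms with commuting symmetric Jacobians between $\frac12I$ and $\frac32I$. Hence $T_\omega\circ T_{\omega'}^{-1}$ has a symmetric positive definite Jacobian, and the family is compatible.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textbf{Functions with disjoint supports.} Write $\mathcal R(f)\defeq\int|\nabla f|^2\dd\gamma/\int f^2\dd\gamma$, and let $t\ge4$. Choose a smooth $h:\R\to[0,1]$ with $h=1$ on $(-\infty,t-1]$, $h=0$ on $[t,\infty)$, and $|h'|\le2$. Then $\mathcal R(h)\le Ce^{-(t-1)^2/2}$.

Fix a two-dimensional subspace of $C_c^\infty(0,1)$, independently of $t$. Choose a non-zero $\chi$ in it such that $g(x)\defeq e^{x^2/4}\chi(x-t)$ has Gaussian mean zero. Then
\[
\mathcal R(g)=\frac{\int_0^1(\chi'+\frac{x+t}2\chi)^2\dd x}{\int_0^1\chi^2\dd x}\le\Bigl(\frac t2+C\Bigr)^2\,.
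\]
Let $q\defeq\lfloor e^{(t-1)^2/2}\rfloor$. For $j\in[q]$, let $\psi_j$ be the function $g(x_j)\prod_{i\ne j}h(x_i)$ on $\R^q$, normalized in $L^2(\gamma)$. These functions have mean zero, disjoint supports and bounded derivatives. The quantities $\alpha\defeq\|\nabla\psi_j\|^2$ and $\alpha'\defeq\|\nabla^2\psi_j\|^2$ do not depend on $j$. Moreover,
\[
1\le\alpha=\mathcal R(g)+(q-1)\,\mathcal R(h)\le t^2/4+Ct\,.
\]
Fix $t$ so large that $\log q>\theta\alpha$.

\textbf{Tensorization.} For $k\ge2$ and $s\in[q]^k$, let $\varphi_s\defeq\psi_{s_1}\otimes\dots\otimes\psi_{s_k}$ on $\R^{qk}$. Then $\|\nabla\varphi_s\|^2=k\alpha$ and $\|\nabla^2\varphi_s\|^2=k\alpha'+k(k-1)\alpha^2$. The ratio of these is
\[
\Upsilon\defeq(k-1)\,\alpha+\alpha'/\alpha\ge1\,.
\]
Let $d$ be any multiple of $qk$, and apply the construction above. It gives $n=d\,q^{k-1}/k$ maps. Every term of $\Delta\varphi_s$ contains an undifferentiated factor of mean zero, so $\langle\id,U_a\rangle_{L^2(\gamma)}=\int\operatorname{div}U_a\dd\gamma=0$. The compatible maps $\id+\eta U_a$ therefore have Gram matrices
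\[
Q=d\,\mathbf1\mathbf1^\top+\eta^2k\alpha\,I\succ0\,,\qquad Q^{(1)}=d\,\mathbf1\mathbf1^\top+\Upsilon\eta^2k\alpha\,I\preceq\Upsilon Q\,.
\]
As $k\to\infty$, we have $\Upsilon\to\infty$ and $\Upsilon^{-1}\log(n/d)\to\alpha^{-1}\log q>\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a smooth non-decreasing $\chi$ with $\chi=0$ on $(-\infty,\frac14]$ and $\chi=1$ on $[\frac12,\infty)$. Since $1-\chi$ is non-negative with bounded second derivative, $(\chi')^2\le C(1-\chi)$. For $s\in\{\pm1\}^q$, let
\[
\varphi_s(x)\defeq q^{-2}\prod_{i=1}^q\chi_i\,,\qquad\chi_i\defeq\chi(qs_ix_i)\,.
\]
This function is supported in the open orthant of $\R^q$ with signs $s$. The diagonal entries of its Hessian are bounded by $C$. The squared Frobenius norm of the off-diagonal part is at most
\[
C\sum_{i<j}(1-\chi_i)(1-\chi_j)\prod_{l\ne i,j}\chi_l\le C\,,
\]
because the sum is the probability of exactly two failures in independent trials. We can thus apply the construction with a universal $\eta$. It gives $n=\lfloor d/q\rfloor\,2^q$ maps $U_a$ of equal norm.

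For $Z\sim\cN(0,1)$, we have $\E\chi'(q|Z|)^2\asymp1/q$ and $\E\chi(q|Z|)^2\ge1-\frac1{2q}$. Hence $\sum_s\|\nabla\varphi_s\|^2\asymp q^{-2}$, and
\[
\delta^2\defeq\eta^2\sum_a\|U_a\|^2\asymp d/q^3\,.
\]
Let $\cM\defeq\{T_\omega:\omega\in\{\pm1\}^n\}$. The means of these maps have norm at most $\delta$, so \ref{L} holds if $\eta$ is small enough. Let $\omega$ be uniformly distributed.

If $E$ is a subspace with $\dim E\le n/2$, then Bessel's inequality gives
\[
\E\dist(T_\omega,E)^2\ge\eta^2\sum_a\dist(U_a,E)^2\ge\delta^2/2\,.
\]
This proves the first claim.

For the second claim, note that on each block, $T_\omega$ is a homeomorphism that equals the identity near the coordinate hyperplanes. It therefore maps each orthant onto itself. The orthants visited by the samples are thus independent of $\omega$, and the samples depend only on the signs $\omega_a$ attached to those orthants. With at most $2^{q-1}$ samples, at least $n/2$ of the signs remain uniform given the data.

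Any estimator $\hat\omega$ consequently has Hamming error $D$ with $\E D\ge n/4$. Since $D\le n$,
\[
\E W_2\bigl((T_{\hat\omega})_\sharp\gamma,(T_\omega)_\sharp\gamma\bigr)=2\delta\,\E\sqrt{D/n}\ge\delta/2\,.
\]
Replacing an arbitrary $\hat\mu$ by a nearest member of $\cM_\sharp\gamma$ at most doubles its error, which proves the claim.
\end{proof}

\section{Proofs for Section~\ref{sec:vi}}

\begin{proof}[Proof of Theorem~\ref{thm:vi}]
The number of queries is $B\lceil1/\eps\rceil\le e^{C/\eps^2}$.

\textbf{The gradient estimate.} Condition on $T^{(t)}$, and let $G\defeq\nabla V\circ T^{(t)}$. This map is $L\beta$-Lipschitz, and $\|G\|^2\le2L^2\beta^2d$. By the Poincar\'e inequality,
\[
\Var_\rho\langle G,T_a\rangle\le2L^2\beta^2\,\|T_a\|^2+2\beta^2\,\|G\|^2\le8L^2\beta^4d\,.
\]
For $H\in L^2(\rho)$, write $\Pi H\defeq(\langle H,T_a\rangle_{L^2(\rho)})_{a\le n}$. Let $\Delta^2\defeq|\hat g-\Pi G|^2+r^2\|G\|^2$. Then
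\[
\E\Delta^2\le8L^2\beta^4d\,n/B+2\eps^2L^2\beta^4d^2\le10\,(\eps L\beta^2d)^2\,.
\]
The map $\hat G$ minimizes $H\mapsto|\hat g-\Pi H|^2+r^2\|H\|^2$, so the value at $\hat G$ is at most $\Delta^2$. It follows that $|\Pi(\hat G-G)|\le2\Delta$ and $r\|\hat G-G\|\le2\Delta$. By \eqref{eq:spanner},
\begin{equation}\label{eq:unif}
\sup_{T\in\cM}|\langle\hat G-G,T\rangle_{L^2(\rho)}|\le4\Delta\,.
\end{equation}

\textbf{The recursion.} Let $J\defeq\cV+\cH$, fix $T^\circ\in\cM$ with $J(T^\circ)<\infty$, and let $h_t\defeq2/(t+2)$. By \eqref{eq:unif} and the choice of $S^{(t)}$,
\[
\langle G,S^{(t)}\rangle_{L^2(\rho)}+\cH(S^{(t)})\le\langle G,T^\circ\rangle_{L^2(\rho)}+\cH(T^\circ)+\eps L\beta^2d+8\Delta\,.
\]
The functional $\cV$ is convex and $L$-smooth on $L^2(\rho)$. The entropy is convex on $\cM$, because segments in $\cM$ push $\rho$ forward to Wasserstein geodesics. The squared diameter of $\cM$ is at most $8\beta^2d$. Therefore
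\begin{align*}
J(T^{(t+1)})&\le J(T^{(t)})+h_t\bigl[\langle G,S^{(t)}-T^{(t)}\rangle_{L^2(\rho)}+\cH(S^{(t)})-\cH(T^{(t)})\bigr]+4h_t^2L\beta^2d\\
&\le J(T^{(t)})+h_t\bigl[J(T^\circ)-J(T^{(t)})+\eps L\beta^2d+8\Delta\bigr]+4h_t^2L\beta^2d\,.
\end{align*}
Let $b_t\defeq\E J(T^{(t)})-J(T^\circ)-27\eps L\beta^2d$. Since $1+8\sqrt{10}\le27$, we obtain $b_{t+1}\le(1-h_t)\,b_t+4h_t^2L\beta^2d$. As $h_0=1$, induction gives $b_t\le16L\beta^2d/(t+2)$ for $t\ge1$. Take $t=\lceil1/\eps\rceil$ and then the infimum over $T^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nfl}]
By \ref{V}, random vectors $Y,Y'$ with second moments at most $2\beta^2d$ satisfy
\begin{equation}\label{eq:Vlip}
|\E V(Y)-\E V(Y')|\le L\beta\sqrt{2d}\,(\E|Y-Y'|^2)^{1/2}\,.
\end{equation}
Write $T\in\cM$ as $T=w+U$, where $w=\int T\dd\rho$. For $|v|\le\beta\sqrt d$, define
\[
\Psi(O,v,U)\defeq\int V(v+OU)\dd\rho\,,\qquad\bar\Psi(v,U)\defeq\E_O\Psi(O,v,U)\,.
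\]
Then $\kl{T_\sharp\rho}{\pi_O}=\Psi(O,Ow,U)+\cH(U)+\log Z$.

\textbf{Uniform concentration.} The Poincar\'e inequality gives $\|AU\|\le\beta\|A\|_{\rm F}$ for every matrix $A$. By \eqref{eq:Vlip}, $\Psi$ is $L\beta^2\sqrt{2d}$-Lipschitz in $O$ for the Frobenius norm. A $1$-Lipschitz function on $SO(d)$ is sub-Gaussian with variance proxy $C/d$ \citep[Theorem 5.17]{Meckes}. For fixed $(v,U)$, the variable $\Psi-\bar\Psi$ therefore has variance proxy $CL^2\beta^4$.

Cover the ball $\{|v|\le\beta\sqrt d\}$ at scale $\eps\beta\sqrt d$ by $(3/\eps)^d$ points. Cover the maps $U$ at the same scale by centering the nets of Theorem~\ref{thm:dict}, one for each family. The sub-Gaussian maximal inequality and \eqref{eq:Vlip} give
\[
\E\sup_{v,U}|\Psi-\bar\Psi|\le CL\beta^2\Bigl(\eps d+\sqrt{d\,e^{C_0/\eps^2}+d^2/\log d}\Bigr)
\]
for a universal $C_0$. With $\eps^2=\min\{1,2C_0/\log d\}$, this is at most $CL\beta^2d/\sqrt{\log d}$.

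\textbf{The averaged objective.} We may assume $U\ne0$, since otherwise the KL divergence is infinite. Let $s\defeq\|U\|/\sqrt d\le\beta$. Take $X\sim\rho$, $Y\sim\gamma$, and $\vartheta$ uniform on the unit sphere, all independent. Then $\bar\Psi(v,U)=\E V(v+|U(X)|\,\vartheta)$, while $v+s|Y|\,\vartheta\sim\cN(v,s^2I)$.

A non-negative random variable $\zeta$ satisfies $\E(\zeta-\sqrt{\E\zeta^2})^2\le2\Var\zeta$. Both $|U(X)|$ and $s|Y|$ have second moment $s^2d$ and variance at most $\beta^2$. They are therefore within $2\sqrt2\,\beta$ of each other in $L^2$. By \eqref{eq:Vlip},
\[
\bar\Psi(v,U)\ge\int V\dd\cN(v,s^2I)-4L\beta^2\sqrt d\,.
\]
Also, $\cH(U)\ge\cH(\cN(v,s^2I))$, because the isotropic Gaussian minimizes $\cH$ among measures with a given second moment. Thus
\[
\bar\Psi(v,U)+\cH(U)+\log Z\ge\kl{\cN(v,s^2I)}{\pi}-4L\beta^2\sqrt d\,.
\]
Combining this with the uniform concentration bound proves the theorem.
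\end{proof}

\section{Proofs for Section~\ref{sec:est}}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
We first show that any two $\beta$-Lipschitz images $\nu,\nu'$ of $\gamma$ satisfy
\begin{equation}\label{eq:w2w1}
W_2(\nu,\nu')\le2W_1(\nu,\nu')+3\beta\,.
\end{equation}
Take a $W_1$-optimal coupling $(X,X')$ and condition on the event $|X-X'|\le2W_1(\nu,\nu')$, which has probability at least $\frac12$. The two conditional marginals are within $2W_1(\nu,\nu')$ of each other in $W_2$. They have densities at most $2$ with respect to $\nu$ and $\nu'$. By Talagrand's inequality, each is within $\beta\sqrt{2\log2}$ of the corresponding unconditioned marginal. This gives \eqref{eq:w2w1}.

We now use a minimum distance estimator in the manner of \citet{Yatracos}. Let $\mu_1,\dots,\mu_M$ be the pushforwards of $\rho$ by the net of Theorem~\ref{thm:dict}. For each pair $(j,k)$, choose a $1$-Lipschitz function $u_{jk}$ with $\int u_{jk}\dd(\mu_j-\mu_k)=W_1(\mu_j,\mu_k)$. For a signed measure $\nu$, let $\|\nu\|_*\defeq\max_{j,k}|\int u_{jk}\dd\nu|$. Let $\bar\mu$ be the empirical measure of the samples, and let $\hat\mu$ be a net point that minimizes $\|\mu_j-\bar\mu\|_*$.

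Set $\Delta\defeq\|\bar\mu-\mu\|_*$. For every $j$,
\[
W_1(\hat\mu,\mu_j)=\|\hat\mu-\mu_j\|_*\le2\,\|\mu_j-\bar\mu\|_*\le2W_2(\mu_j,\mu)+2\Delta\,.
\]
By \eqref{eq:w2w1} and the triangle inequality,
\[
W_2(\hat\mu,\mu)\le5\min_jW_2(\mu_j,\mu)+4\Delta+3\beta\,.
\]
The minimum exceeds $\inf_{T\in\cM}W_2(T_\sharp\rho,\mu)$ by at most $\eps\beta\sqrt d$. Finally, the sub-Gaussian maximal inequality gives $\E\Delta\le\beta\sqrt{2\log(2M^2)/N}$. By the bound on $M$ in Theorem~\ref{thm:dict}, this is at most $\eps\beta\sqrt d/4$ when $N\ge e^{C/\eps^2}$ for a large enough $C$.
\end{proof}

\end{document}
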